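# Sharp Dimension-Free Inequalities between Magnitude and Lifetime Sums of Training Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Two topological summaries of a discrete training trajectory are used to predict generalization: the $\alpha$-weighted lifetime sums $\boldsymbol E_\alpha$, which are read off a minimum spanning tree, and magnitude, which is obtained by inverting a kernel matrix. They behave very similarly in experiments, but their known relation is an equality of fractal dimensions, which says nothing about finite sets. We compare them directly, for Euclidean and loss-induced pseudometrics, with no dependence on the ambient dimension. Our main result is that replacing the metric by the path metric of the minimum spanning tree can only increase magnitude, once it is averaged over scales. For $1/2\le\alpha<1$, this gives the optimal constant with which $\boldsymbol E_\alpha$ bounds the Mellin transform of the magnitude function, with equality exactly for trees. We also obtain a sharp bound for $\alpha=1$, a bound at every fixed scale that is optimal within a factor of two, and a converse for $N$ points whose loss $(\log N)^\alpha$ is asymptotically exact.

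## 1 Introduction

A stochastic optimizer run on a dataset $S=(z_1,\dots,z_n)$ produces a finite set of iterates $\mathcal W\subset\mathbb R^d$. A recent line of work controls the generalization error $G_S(w)$, the difference between population and empirical risk, through the geometry of $\mathcal W$. Early results used fractal dimensions [2, 5, 9]. Since these vanish on finite sets, Andreeva, Dupuis, Sarkar, Birdal and Şimşekli [1] replaced them by non-asymptotic quantities. Informally, they proved that with high probability
$$\sup_{w\in\mathcal W}G_S(w)\lesssim\sqrt{\frac{\log(1+n^{\alpha/2}\boldsymbol E_\alpha(\mathcal W))+\mathrm{IT}}{n}},\tag{1}$$
where $\mathrm{IT}$ is an information-theoretic term. They also proved a second bound in terms of positive magnitude, a variant of Leinster's magnitude $\mathbf{Mag}$ [17]. Stability-based versions of both appear in [25].

The two bounds have unrelated proofs, but the complexities behind them are hard to tell apart in practice. For the $01$-pseudometric, $\boldsymbol E_1$ and $\mathbf{Mag}(\sqrt n\,\mathcal W)$ have the same averaged Kendall coefficient, to two decimals, in all four experiments of [1, Table 1]. This raises a question: *how are the lifetime sums and the magnitude of a finite set related?*

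Existing results do not answer it. The associated dimensions agree for compact Euclidean sets [2, 15, 21], but that statement is asymptotic, and its proof involves constants depending on $d$. Magnitude is known to be bounded by cardinality [3, 11], by intrinsic volumes of the convex hull [22], and by an exponential of the maximal energy [23]. None of these bounds is linear in the length of a trajectory.

There is a natural candidate for the extremal space. The path metric of a minimum spanning tree has the same lifetimes as the original metric and larger distances, and its magnitude is explicit [6, 17]. However, the weights defining magnitude can be negative, and enlarging distances can decrease magnitude, even for metrics of negative type [23]. A comparison with the tree therefore needs a different argument.

**Contributions.** Our results hold for every finite set that embeds isometrically in $\ell_1$, which covers all the pseudometrics in the experiments of [1].

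- We bound magnitude at every scale by the degree-0 barcode. In particular, $\mathbf{Mag}(s\mathcal W)\le1+s^\alpha\boldsymbol E_\alpha(\mathcal W)$ for $\alpha\in[0,1]$.
- Our main theorem shows that, among spaces with a given barcode, trees maximize a scale average of magnitude on every interval $(0,R)$. We also find the optimal bound on the area under the magnitude function in terms of $\boldsymbol E_1$.
- For $N$ points and $1/2\le\alpha<1$, we deduce
$$\frac{1-o(1)}{(\log N)^\alpha}\,\boldsymbol E_\alpha(\mathcal W)\ \le\ \alpha\int_0^\infty\frac{\mathbf{Mag}(s\mathcal W)-1}{s^{1+\alpha}}\,ds\ \le\ c_\alpha\,\boldsymbol E_\alpha(\mathcal W).$$
The explicit constant $c_\alpha$ is optimal, and the left side is asymptotically optimal.

Full proofs are given in the appendix.

## 2 Technical Background

Let $(X,\rho)$ be a finite pseudometric space. As in [1], we identify points at distance zero. We assume that $N\ge2$ points remain.

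**$\alpha$-weighted lifetime sums.** Fix a minimum spanning tree (MST) $\mathcal T$ of $X$, and write $|e|$ for the length of an edge. These lengths are the finite lifetimes in the degree-0 persistent homology of $X$, and we call their multiset the *barcode*. Set $\boldsymbol E_\alpha(X):=\sum_{e\in\mathcal T}|e|^\alpha$. For a compact space $K$, $\dim_{\mathrm{PH}}K$ is the infimum of the $\alpha$ for which $\boldsymbol E_\alpha$ is bounded on finite subsets of $K$. It equals the upper box dimension [15].

**Magnitude.** For $s>0$, a weighting is a map $\beta:X\to\mathbb R$ with $\sum_ye^{-s\rho(x,y)}\beta(y)=1$ for all $x\in X$. Magnitude and positive magnitude are
$$\mathbf{Mag}(sX):=\sum_x\beta(x),\qquad\mathbf{PMag}(sX):=\sum_x\beta(x)_+.$$
The space has *negative type* if the matrix $(e^{-s\rho(x,y)})$ is positive definite for every $s>0$. Subsets of $L_1$ have this property [20]. In that case $\beta$ is unique and $\mathbf{Mag}(sX)\ge1$. The magnitude of a compact space of negative type is the supremum over its finite subsets.

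**Magnitude of a tree.** Let $X_{\mathcal T}$ be the set $X$ with the path metric $\rho_{\mathcal T}$ of $\mathcal T$. It has the same barcode as $X$. Its weighting and magnitude are [6, Proposition 5]
$$\beta(x)=1-\sum_{e\ni x}\frac1{1+e^{s|e|}},\qquad\mathbf{Mag}(sX_{\mathcal T})=1+\sum_{e\in\mathcal T}\tanh\frac{s|e|}2.\tag{2}$$

## 3 Main Theoretical Results

### 3.1 Mathematical setup

We make one assumption throughout this section.

**Assumption 1.** The space $(X,\rho)$ embeds isometrically in $\ell_1$.

**Example 3.1 (Training trajectories).** Finite subsets of $\ell_p$ embed isometrically in $\ell_1$ for $1\le p\le2$ [7, 8]. Hence Assumption 1 holds for every finite trajectory with the Euclidean distance. It also holds, for any loss $\ell$, with the data-dependent pseudometrics
$$\rho_S^{(p)}(w,w')=\Big(\frac1n\sum_{i=1}^n|\ell(w,z_i)-\ell(w',z_i)|^p\Big)^{1/p},\qquad1\le p\le2.$$
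Tree metrics satisfy it as well.

Lifetime sums have no scale parameter, so we compare them with a quantity that has the same homogeneity.

**Definition 3.2 (Integrated magnitude).** For $0<\alpha<1$, let
$$\boldsymbol M_\alpha(X):=\alpha\int_0^\infty\big(\mathbf{Mag}(sX)-1\big)\,s^{-1-\alpha}\,ds.$$

### 3.2 Bounds at a fixed scale

**Theorem 3.3.** For every $s>0$ and $\alpha\in[0,1]$,
$$\mathbf{Mag}(sX)\le1+\sum_{e\in\mathcal T}\big(1-e^{-s|e|}\big)\le1+s^\alpha\boldsymbol E_\alpha(X).$$

The middle expression is the persistent magnitude of degree-0 persistent homology, in the sense of Govc and Hepworth [12]. It is less than $N$, so the theorem strengthens the cardinality bound of [3, 11] under Assumption 1.

Since $1-e^{-v}\le2\tanh(v/2)$, Equation (2) shows that this bound on $\mathbf{Mag}-1$ is optimal within a factor of two, for every barcode and scale. That factor is lost on edges much shorter than $1/s$, which is the regime of a finely sampled trajectory. In the plane, we can remove it from the bound by $\boldsymbol E_1$.

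**Proposition 3.4.** If $X$ lies in the Euclidean plane, then $\mathbf{Mag}(sX)\le1+\frac s2\boldsymbol E_1(X)$ for every $s>0$. The constant $1/2$ is optimal.

### 3.3 Sharp bounds across scales

Our main result removes the factor of two in every dimension, after averaging over scales.

**Theorem 3.5.** For every $R\in(0,\infty]$,
$$\int_0^R\frac{\mathbf{Mag}(sX)-1}{s^{3/2}}\,ds\ \le\ \int_0^R\frac{\mathbf{Mag}(sX_{\mathcal T})-1}{s^{3/2}}\,ds,$$
with equality if and only if $\rho=\rho_{\mathcal T}$.

The experiments of [1] use $\alpha=1$. For this value we can also treat the unweighted area under the magnitude function, which was introduced as a diversity measure under the name MagArea [19].

**Theorem 3.6.** For every $R>0$,
$$\int_0^R\mathbf{Mag}(sX)\,ds\le R+\frac{R^2}4\,\boldsymbol E_1(X).$$
For every $R$ and every value of $\boldsymbol E_1$, the right side is the best possible bound.

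*Proof (Sketch).* Write $\rho$ as a mixture of cuts, and let cuts arrive as a Poisson process up to time $s$. Two points remain in the same cell with probability $e^{-s\rho(x,y)}$. The expected number of cells bounds magnitude from above, and counting cut edges gives Theorem 3.3.

We then subtract a mean-zero correction for each edge of $\mathcal T$. If no cut crosses two edges, the corrections are orthogonal and give exactly (2). When one cut crosses several edges of the same cell, we keep only one of their corrections. The loss is compensated because those edges join the same pair of cells, so the cell count was too generous. A Hardy-type inequality shows that the savings exceed the losses after integration in $s$. $\square$

**Remark 3.7.** Representing this kernel by random partitions is standard in kernel methods [4, 24]. In that representation, Theorem 3.3 combines the Gallot–Kounias lower bound [10, 14] and Hunter's upper bound [13] for the measure of a union. A related convexity property of magnitude appears in [11]. Our corrections are a variant of the Kabanov–Skorokhod integral of Poisson analysis.

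### 3.4 Equivalence of the two complexities

With $\zeta$ the Riemann zeta function, define
$$c_\alpha:=\alpha\int_0^\infty\tanh(s/2)\,s^{-1-\alpha}\,ds=2\,(1-2^{1+\alpha})\,\Gamma(1-\alpha)\,\zeta(-\alpha).$$
For instance, $c_{1/2}\approx1.347$.

**Theorem 3.8.** Let $0<\alpha<1$.

1. If $\alpha\ge1/2$, then $\boldsymbol M_\alpha(X)\le c_\alpha\boldsymbol E_\alpha(X)$, with equality if and only if $\rho=\rho_{\mathcal T}$.
2. For every $\alpha$, $\boldsymbol M_\alpha(X)\le\Gamma(1-\alpha)\boldsymbol E_\alpha(X)\le2^\alpha c_\alpha\boldsymbol E_\alpha(X)$.
3. For every $\alpha$ and every $\varepsilon\in(0,1)$,
$$\boldsymbol M_\alpha(X)\ge\frac{1-\varepsilon}{\log^\alpha(N/\varepsilon)}\,\boldsymbol E_\alpha(X).$$
For the regular simplex with $N\to\infty$ vertices, $\boldsymbol M_\alpha/\boldsymbol E_\alpha\sim(\log N)^{-\alpha}$.

## 4 Consequences and Examples

**Generalization bounds.** Parts 2 and 3 of Theorem 3.8, with $\varepsilon=1/2$, give for every $\kappa>0$
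$$-\log\Gamma(1-\alpha)\le\log(1+\kappa\boldsymbol E_\alpha)-\log(1+\kappa\boldsymbol M_\alpha)\le\log2+\alpha\log\log(2N).$$
Thus, for $0<\alpha<1$, the magnitude function determines the complexity term in (1) up to an additive $\alpha\log\log(2N)+O_\alpha(1)$. The error depends on neither the number of parameters nor the sample size.

**Curves.** A finite subset of a curve of length $L$ has $\boldsymbol E_1\le L$. Every such curve in $L_1$ or Hilbert space therefore has magnitude at most $1+sL$ at scale $s$. By Proposition 3.4, the segment maximizes magnitude among plane curves of a given length.

**Intrinsic dimensions.** Theorem 3.3 also extends the equality of the two dimensions to $L_1$, below a sharp threshold.

**Corollary 4.1.** If $K\subset L_1$ is compact and $\dim_{\mathrm{PH}}K<1$, then
$$\limsup_{s\to\infty}\frac{\log\mathbf{Mag}(sK)}{\log s}=\dim_{\mathrm{PH}}K.$$

The statement fails at dimension one. With $(v_k)$ the standard basis of $\ell_1$, the set $\{0\}\cup\{v_k/k:k\ge1\}$ has box dimension one and infinite magnitude, by (2). Examples of this kind appear in [6, 18].

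**Negative type is not enough.** Willerton's space [17, Example 2.2.8] has six points. Three of them are at mutual distance $2$, and all other distances equal $1$. It has negative type and magnitude $6/(1+4e^{-s})$, which tends to $6/5$ as $s\to0$. So $\boldsymbol M_\alpha=\infty$, and Theorems 3.3, 3.5 and 3.6 all fail for it.

**Positive magnitude is not controlled by lifetime sums.** Consider a star with $k$ edges of length $\delta$. By (2), each leaf has weight at least $1/2$, so $\mathbf{PMag}\ge k/2$ at every scale. For $\alpha>0$, however, $\boldsymbol E_\alpha=k\delta^\alpha$ can be arbitrarily small. Our upper bounds thus rely on cancellation between positive and negative weights.

## 5 Conclusion

For Euclidean and loss-induced pseudometrics, lifetime sums and integrated magnitude determine each other up to a logarithmic factor, uniformly in the dimension. Trees and regular simplices are the two extreme cases.

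**Limitations & future work.** We have not proved that $\mathbf{Mag}(sX)\le\mathbf{Mag}(sX_{\mathcal T})$ at each fixed scale, and we conjecture that this holds under Assumption 1. It would give the optimal constant in Theorem 3.8 for $\alpha<1/2$, which we determine only within a factor $2^\alpha$. Our results compare the sizes of the two complexities. They are consistent with the agreement of rankings observed in [1], but do not imply it.

# Appendix

Appendix A sets up the random cuts, and Appendix B contains the proofs.

## A Additional technical background

### A.1 Cuts

A finite $\ell_1$-metric is a nonnegative combination of cut pseudometrics [8, Chapter 4]. Assign to each cut an interval whose length is its coefficient. This produces a finite non-atomic measure space $(\Omega,\mu)$, and represents the points of $X$ as functions $\Omega\to\{0,1\}$ with
$$\rho(x,y)=\mu\{c:x(c)\ne y(c)\}.$$
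We call the elements of $\Omega$ *cuts* and write $dc$ for $\mu(dc)$. For an edge $e=\{x_e,y_e\}$ of $\mathcal T$, let $\Delta_e:=\{c:x_e(c)\ne y_e(c)\}$ be the set of cuts *crossing* $e$. Then $\mu(\Delta_e)=|e|$.

### A.2 Poisson cuts and patterns

Fix $s>0$. Let $\eta$ be a Poisson process on $\Omega\times[0,s)$ with intensity $d\xi=dc\,dt$. A point $\xi=(c,t)$ is a cut together with its arrival time. We write $\eta\pm\xi$ for adding or removing a point. The Mecke formula [16, Chapter 4] states that
$$\mathbb E\sum_{\xi\in\eta}F(\xi,\eta-\xi)=\int\mathbb E\,F(\xi,\eta)\,d\xi.$$
The same identity holds for sums over ordered pairs of distinct points, with a double integral on the right.

A *pattern* is an element $\sigma\in\{0,1\}^\eta$. A function $x:\Omega\to\{0,1\}$ has the pattern $x|_\eta:=(x(c))_{(c,t)\in\eta}$. For functions of $(\eta,\sigma)$, define
$$\langle f,g\rangle:=\mathbb E\sum_{\sigma\in\{0,1\}^\eta}f(\eta,\sigma)g(\eta,\sigma),\qquad\|f\|^2:=\langle f,f\rangle.$$
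All our functions are bounded by polynomials in $|\eta|$, so these expectations converge absolutely. Let $\sigma0$ and $\sigma1$ be the two extensions of $\sigma$ to $\eta+\xi$, and set
$$\Sigma_\xi f(\eta,\sigma):=f(\eta+\xi,\sigma0)+f(\eta+\xi,\sigma1),\qquad D_\xi f:=\Sigma_\xi f-f.$$

For a set $A$ of functions $\Omega\to\{0,1\}$, let $\phi_A(\eta,\sigma)$ be the indicator that some element of $A$ has pattern $\sigma$, and let $\phi_x:=\phi_{\{x\}}$. The expected number of patterns of $A$ is $\mathcal N_A(s):=\|\phi_A\|^2$. Directly from the definitions,
$$\langle\phi_x,\phi_y\rangle=e^{-s\rho(x,y)},\qquad D_\xi\phi_x=0,\qquad D_\xi\phi_A\in\{0,1\}.\tag{3}$$
Here $D_\xi\phi_A(\eta,\sigma)=1$ exactly when both extensions of $\sigma$ occur in $A$. For finite $A$, the Poisson derivative formula [16, Chapter 19] expresses $\mathcal N_A'$ as the expected increase caused by one extra cut:
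$$s\,\mathcal N_A'(s)=\int\|D_\xi\phi_A\|^2\,d\xi.\tag{4}$$

## B Omitted proofs of the theoretical results

### B.1 A variational bound

All our upper bounds come from the following lemma, with different choices of $u$.

**Lemma B.1.** Let $A\supseteq X$ be such that $\phi:=\phi_A$ is measurable. Let $u_\xi(\eta,\sigma)\ge0$ be bounded, jointly measurable, and zero wherever $\phi(\eta,\sigma)=0$. Then
$$\mathbf{Mag}(sX)\le\mathcal N_A(s)-\mathcal G(u)+\mathcal P(u),$$
where
$$\mathcal G(u):=\int\Big(\langle D_\xi\phi,\,2u_\xi-u_\xi^2\rangle-\|u_\xi\|^2\Big)d\xi,\qquad\mathcal P(u):=\iint\langle D_{\xi'}u_\xi,\,D_\xi u_{\xi'}\rangle\,d\xi\,d\xi'.$$

*Proof.* Let $Y:=Y_1-Y_2$, where
$$Y_1(\eta,\sigma):=\sum_{\xi\in\eta}u_\xi(\eta-\xi,\sigma|_{\eta-\xi}),\qquad Y_2:=\int u_\xi\,d\xi.$$
The Mecke formula gives $\langle g,Y_1\rangle=\int\langle\Sigma_\xi g,u_\xi\rangle\,d\xi$, and hence
$$\langle g,Y\rangle=\int\langle D_\xi g,u_\xi\rangle\,d\xi.\tag{5}$$
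Put $f:=\phi\,(1-Y)$. For $x\in X$ we have $\phi\phi_x=\phi_x$, so (3) and (5) give $\langle f,\phi_x\rangle=1$.

Let $\beta$ be the weighting of $sX$ and $h:=\sum_x\beta(x)\phi_x$. Then $\|h\|^2=\mathbf{Mag}(sX)=\langle f,h\rangle$. By Cauchy–Schwarz and (5),
$$\mathbf{Mag}(sX)\le\|f\|^2=\mathcal N_A(s)-2\int\langle D_\xi\phi,u_\xi\rangle\,d\xi+\langle\phi,Y^2\rangle.\tag{6}$$

Split $Y_1^2$ into diagonal and off-diagonal terms. The latter are nonnegative, so we may replace $\phi$ by $1$ on them. The Mecke formula yields
$$\langle\phi,Y_1^2\rangle\le\int\langle\Sigma_\xi\phi,u_\xi^2\rangle\,d\xi+\iint\langle\Sigma_{\xi'}u_\xi,\Sigma_\xi u_{\xi'}\rangle\,d\xi\,d\xi'.$$
Since $\phi Y_2=Y_2$, we also have
$$\langle\phi,Y_1Y_2\rangle=\iint\langle u_\xi,\Sigma_\xi u_{\xi'}\rangle\,d\xi\,d\xi',\qquad\langle\phi,Y_2^2\rangle=\iint\langle u_\xi,u_{\xi'}\rangle\,d\xi\,d\xi'.$$
Combining these and using the symmetry in $(\xi,\xi')$,
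$$\langle\phi,Y^2\rangle\le\int\big(\|u_\xi\|^2+\langle D_\xi\phi,u_\xi^2\rangle\big)\,d\xi+\mathcal P(u).$$
Substituting into (6) proves the lemma. $\square$

### B.2 Warm-up: counting cells

The cuts arriving before time $t$ partition $X$ into *time-$t$ cells*. An edge is *intact at $t$* if both endpoints lie in one such cell, which has probability $e^{-t|e|}$.

Suppose $e$ is intact at $t$ and $c\in\Delta_e$. Let $k_e(c,t)\ge1$ be the number of edges of $\mathcal T$ that lie inside the time-$t$ cell of $e$ and are crossed by $c$. Define
$$a_e(t):=\frac1{|e|}\int_{\Delta_e}\Big(1-\frac1{k_e(c,t)}\Big)dc,\qquad d_e(t):=|e|\,\mathbb E\big[a_e(t);\ e\text{ intact at }t\big].$$
The value $d_e(t)$ does not depend on $s\ge t$, and $0\le d_e(t)\le|e|e^{-t|e|}$.

**Lemma B.2.** We have $\mathcal N_X(s)\le1+\sum_{e\in\mathcal T}\big(1-e^{-s|e|}-s\,d_e(s)\big)$.

*Proof.* The edges that are not intact at $s$ form a connected multigraph on the time-$s$ cells.

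Take $\xi=(c,t)\in\eta$ and a cell $C$ of the configuration $\eta-\xi$. Consider the family of edges inside $C$ that are crossed by $c$, and let $k(\xi,C)$ be its size. These edges are cut by $\xi$ alone, and they all join the same two cells. Families belonging to distinct pairs $(\xi,C)$ are disjoint. Keeping one edge from each nonempty family preserves connectivity, so
$$\#\{\text{cells}\}\le1+\#\{\text{edges not intact}\}-\sum_{\xi\in\eta}\sum_C\big(k(\xi,C)-1\big)_+.$$
Assign the amount $1-1/k$ to each edge in a family of size $k$. By the Mecke formula, the double sum then has expectation $s\sum_ed_e(s)$. $\square$

*Proof of Theorem 3.3.* Apply Lemma B.1 with $A=X$ and $u=0$, and then Lemma B.2. Finally, use $1-e^{-v}\le\min(1,v)\le v^\alpha$. $\square$

### B.3 Proof of Theorem 3.5

For $0\le t\le s$, let
$$\gamma_e(t):=\frac{e^{-(s-t)|e|}}{1+e^{-s|e|}}\in(0,1),\qquad H_e(s,t):=2\gamma_e(t)^2\big(1+2(s-t)|e|\big).$$

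**Lemma B.3.** For every $s>0$,
$$\mathbf{Mag}(sX)-\mathbf{Mag}(sX_{\mathcal T})\le\sum_{e\in\mathcal T}\Big(\int_0^sH_e(s,t)\,d_e(t)\,dt-s\,d_e(s)\Big).$$

*Proof.* **Step 1: choice of $u$.** Fix an ordering of the edges. Say that $e$ *owns* $\xi=(c,t)$ if $e$ is intact at $t$, $c\in\Delta_e$, and $e$ comes first among the $k_e(c,t)$ edges of its cell crossed by $c$. For $e$ intact at $t$, define its set of *private* cuts by
$$\Delta_e^1(t):=\{c\in\Delta_e:k_e(c,t)=1\}.$$
Ownership and $\Delta^1_e(t)$ depend only on the cuts that arrive before $t$. Let $\chi_e(t)$ be the indicator that $\eta$ has a point in $\Delta_e^1(t)\times(t,s)$. We apply Lemma B.1 with $A=X$ and
$$u_\xi:=\sum_{e\text{ owns }\xi}u_\xi^e,\qquad u_\xi^e:=\gamma_e(t)\big(\phi_{x_e}+\chi_e(t)\,\phi_{y_e}\big).$$
Distinct owners of $\xi$ lie in distinct time-$t$ cells, so the $u^e_\xi$ have disjoint supports. If $\chi_e(t)=1$, then $x_e$ and $y_e$ have different patterns. Thus $u^e_\xi$ equals $\gamma_e(t)$ on at most two patterns and vanishes elsewhere.

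In Steps 2 and 3, fix $\xi=(c,t)$, condition on the cuts arriving before $t$, and fix an owner $e$. Abbreviate
$$\gamma:=\gamma_e(t),\qquad q:=e^{-s|e|},\qquad r:=(s-t)|e|,\qquad b:=1-\mu(\Delta_e^1(t))/|e|.$$
Let $U$ be the event that $e$ is still intact at $s$. Its conditional probability is $e^{-r}=(1+q)\gamma$.

**Step 2: the term $\mathcal G$.** On $U$, the function $u^e_\xi$ is supported on the common pattern of $x_e$ and $y_e$. There $D_\xi\phi_X=1$, because $c$ crosses $e$, so the contribution to the integrand of $\mathcal G$ is $2\gamma-2\gamma^2$. Off $U$, the contribution is at least $-2\gamma^2$, because $2\gamma-\gamma^2\ge0$. Its conditional expectation is therefore at least
$$2\gamma e^{-r}-2\gamma^2=2\gamma^2q.\tag{7}$$

**Step 3: the term $\mathcal P$.** By symmetry, $\mathcal P$ is twice the integral over pairs with $\xi'=(c',t')$ and $t'>t$. Adding $\xi'$ changes neither the owners of $\xi$ nor $\Delta_e^1(t)$. Hence, by (3),
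$$D_{\xi'}u_\xi^e=\gamma\,\big(1-\chi_e(t)\big)\,\mathbf 1\{c'\in\Delta_e^1(t)\}\,\phi_{y_e}.$$
So we only need $D_\xi u_{\xi'}$ for $c'\in\Delta_e^1(t)$, at the pattern $\sigma=y_e|_\eta$.

We claim that $\Sigma_\xi u_{\xi'}(\eta,\sigma)=0$. Otherwise, some edge $e'$ owns $\xi'$ in the configuration $\eta+\xi$ and has an endpoint with $\eta$-pattern $\sigma$. Then $e'$ lies inside the time-$t$ cell of $e$ and is crossed by $c'$. Since $c'$ is private, $e'=e$. But $\xi$ cuts $e$ before time $t'$, so $e$ cannot own $\xi'$. This proves the claim.

It follows that $D_\xi u_{\xi'}(\eta,\sigma)=-u_{\xi'}(\eta,\sigma)\le0$. On $U$, we have $\chi_e(t)=0$, the edge $e$ owns $\xi'$, and $u_{\xi'}(\eta,\sigma)=\gamma_e(t')$. After integration over $\xi'$, the conditional contribution of $(\xi,e)$ to $-\mathcal P$ is thus at least
$$2\gamma e^{-r}(1-b)\,|e|\int_t^s\gamma_e(t')\,dt'=2\gamma^2(1-b)(1-e^{-r}).\tag{8}$$

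**Step 4: summation.** Lemma B.1 holds for every ordering of the edges, so we may average over a uniformly random ordering. An intact edge $e$ crossed by $c$ then owns $(c,t)$ with probability $1/k_e(c,t)$. Integrating (7) and (8) over $\xi$ and writing $a:=a_e(t)$, the average of $\mathcal G-\mathcal P$ is at least
$$\sum_e\int_0^s2\gamma^2|e|\;\mathbb E\Big[(1-a)\big(q+(1-b)(1-e^{-r})\big);\ e\text{ intact at }t\Big]dt.$$
We have $b\le2a$, since $1-1/k\ge1/2$ for $k\ge2$. Also $q+1-e^{-r}\le1$ and $1-e^{-r}\le r$. Therefore
$$(1-a)\big(q+(1-b)(1-e^{-r})\big)\ge q+1-e^{-r}-a(1+2r).$$
The last term contributes $-\int_0^sH_e(s,t)d_e(t)\,dt$. For the other terms, the substitution $z=e^{t|e|}$ gives
$$\int_0^s2\gamma^2|e|\,e^{-t|e|}(q+1-e^{-r})\,dt=\frac{2q^2}{(1+q)^2}\int_1^{1/q}(1+q-qz)\,dz=\frac{q(1-q)}{1+q}.$$
Since $1-q-\frac{q(1-q)}{1+q}=\tanh\frac{s|e|}2$, the result follows from Lemmas B.1 and B.2 and Equation (2). $\square$

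**Lemma B.4.** For every $t>0$, $\int_t^\infty H_e(s,t)\,s^{-3/2}\,ds<t^{-1/2}$.

*Proof.* The function $g(v):=4(1+e^{-v})^{-2}(1+2v)^{-1}$ is strictly decreasing on $[0,\infty)$, because $e^v>2v$ gives
$$(\log g)'(v)=\frac2{1+e^v}-\frac2{1+2v}<0.$$
Let $v=s|e|$ and $r=(s-t)|e|<v$. Then
$$g(v)<g(r)=\frac{e^r}{(1+2r)\cosh^2(r/2)}\le\frac{e^r}{1+2r}.$$
Consequently,
$$H_e(s,t)=\big(\tfrac12+v\big)\,g(v)\,e^{-2r}(1+2r)<\big(\tfrac12+s|e|\big)\,e^{-(s-t)|e|}.$$
Multiplied by $s^{-3/2}$, the right side equals $-\partial_s\big(s^{-1/2}e^{-(s-t)|e|}\big)$. Integrating over $s>t$ proves the lemma. $\square$

*Proof of Theorem 3.5.* Both integrals converge by Theorem 3.3. By Lemma B.3 and Fubini's theorem, the left side minus the right side is at most
$$\sum_e\int_0^Rd_e(t)\Big(\int_t^RH_e(s,t)\,s^{-3/2}\,ds-t^{-1/2}\Big)dt.$$
By Lemma B.4, the bracket is strictly negative. This proves the inequality.

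Suppose that $\mu(\Delta_e\cap\Delta_{e'})>0$ for two distinct edges. Considering the event that no cut arrives before $t$, we get
$$d_e(t)\ge\tfrac12\,\mu(\Delta_e\cap\Delta_{e'})\,e^{-t\mu(\Omega)}>0,$$
so the inequality is strict. Otherwise, the sets $\Delta_e$ are disjoint up to null sets. The set $\{c:x(c)\ne y(c)\}$ is the symmetric difference of the $\Delta_e$ along the tree path from $x$ to $y$. Hence $\rho=\rho_{\mathcal T}$, and equality holds. $\square$

### B.4 Proofs of the bounds by $\boldsymbol E_1$

*Proof of Theorem 3.6.* Take $\Omega=[0,\Lambda)$ with Lebesgue measure. For $c\in[0,\Lambda]$, let $x_e^c$ equal $y_e$ on $[0,c)$ and $x_e$ on $[c,\Lambda)$. As $c$ increases, $x_e^c$ moves from $x_e$ to $y_e$. Define
$$A:=\{x_e^c:e\in\mathcal T,\ 0\le c\le\Lambda\},\qquad Q_c:=\{x_e^c:e\in\mathcal T,\ c\in\Delta_e\},\qquad m(s):=\int_\Omega\mathcal N_{Q_c}(s)\,dc.$$
Then $A\supseteq X$ and $m(s)\le\int|Q_c|\,dc\le\boldsymbol E_1(X)$.

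Almost surely the cuts of $\eta$ are distinct, so the pattern changes one bit at a time along each edge. A change at $\xi=(c,t)\in\eta$ joins the two extensions of a pattern of $Q_c$ on $\eta-\xi$. These changes connect all the patterns of $A$. Bounding the number of vertices of this connected graph by one plus its number of edges, and applying the Mecke formula, we get
$$\mathcal N_A(s)\le1+s\,m(s).\tag{9}$$
Moreover, suppose $c\in\Delta_e$ is not a cut of $\eta$. For small $\varepsilon>0$, the points $x_e^c$ and $x_e^{c+\varepsilon}$ have the same pattern and differ at $c$. Hence, almost surely,
$$D_{(c,t)}\phi_A=1\quad\text{wherever }\phi_{Q_c}=1.\tag{10}$$

Apply Lemma B.1 with $u_{(c,t)}:=\frac12\phi_{Q_c}$. By (10), $\mathcal G(u)=\frac12s\,m(s)$. By (3) and (4),
$$\mathcal P(u)\le\frac14\iint\|D_{\xi'}\phi_{Q_c}\|^2\,d\xi\,d\xi'=\frac14s^2m'(s).$$
Differentiation under the integral is justified by $0\le\mathcal N'_{Q_c}\le N\Lambda$. Together with (9), this gives
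$$\mathbf{Mag}(sX)\le1+\frac12s\,m(s)+\frac14s^2m'(s)=1+\frac14\big(s^2m(s)\big)'.$$
Integrate over $(0,R)$ and use $m(R)\le\boldsymbol E_1(X)$.

For optimality, take equally spaced points on a segment of length $L$, including its endpoints. Then $\boldsymbol E_1=L$. As the spacing tends to zero, (2) shows that $\mathbf{Mag}(sX)\to1+sL/2$, uniformly on $(0,R)$. $\square$

*Proof of Proposition 3.4.* Let $\Omega$ be the set of lines meeting a disc that contains $X$, and let $x(c)$ record the side of $c$ on which $x$ lies. By Crofton's formula, a multiple of the motion-invariant measure on lines represents Euclidean distance in the disc, as in Appendix A.1.

Let $A$ be the union of the straight edges of $\mathcal T$, and let $Q_c:=A\cap c$. Almost every line meets the edges transversally and avoids their endpoints, and $\int|Q_c|\,dc\le\boldsymbol E_1(X)$. Almost surely no two lines of $\eta$ meet on $A$. The arguments for (9) and (10) therefore apply again.

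Suppose $Q_c$ is nonempty, with consecutive gaps $\delta_i$ along the line $c$. By (2), its weighting $\beta_c$ takes values in $(0,1]$, and
$$\mathbf{Mag}(sQ_c)=1+\sum_i\tanh(s\delta_i/2),\qquad\mathcal N_{Q_c}(s)=1+\sum_i(1-e^{-s\delta_i}).$$
Take $u_{(c,t)}:=\frac12\sum_{x\in Q_c}\beta_c(x)\phi_x$, and set $\mathbf{Mag}(\emptyset)=0$. By (3) and (10), $\mathcal P(u)=0$ and $\mathcal G(u)=\frac s2\int\mathbf{Mag}(sQ_c)\,dc$. Since $\tanh(v/2)\ge1-2e^{-v}$, Lemma B.1 and (9) give
$$\mathbf{Mag}(sX)\le1+s\int\Big(\mathcal N_{Q_c}(s)-\tfrac12\mathbf{Mag}(sQ_c)\Big)dc\le1+\frac s2\int|Q_c|\,dc\le1+\frac s2\boldsymbol E_1(X).$$
Subsets of a segment again show optimality. $\square$

### B.5 Proofs of Theorem 3.8 and Corollary 4.1

*Proof of Theorem 3.8.* **Part 1.** By (2) and a change of variables, $\boldsymbol M_\alpha(X_{\mathcal T})=c_\alpha\boldsymbol E_\alpha(X)$. The closed form of $c_\alpha$ is the classical Mellin transform of $(1+e^s)^{-1}-\frac12$. For $\alpha=1/2$, the claim is Theorem 3.5 with $R=\infty$. For $\alpha>1/2$, integrate Theorem 3.5 against $(\alpha-\frac12)R^{-\alpha-1/2}\,dR$. By Tonelli's theorem, this replaces the weight $s^{-3/2}$ by $s^{-1-\alpha}$, and it preserves strict inequality.

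**Part 2.** Integrate Theorem 3.3, using $\alpha\int_0^\infty(1-e^{-s})s^{-1-\alpha}ds=\Gamma(1-\alpha)$. The bound $\Gamma(1-\alpha)\le2^\alpha c_\alpha$ follows from $1-e^{-s}\le\tanh s$.

**Part 3.** Put $\lambda:=\log(N/\varepsilon)$. Fix $s$, and delete the $k$ edges of $\mathcal T$ with $s|e|\ge\lambda$. Choose one point from each of the $k+1$ remaining components. By minimality of $\mathcal T$, these points are at mutual distance at least $\lambda/s$.

Apply Cauchy–Schwarz, in the inner product given by $(e^{-s\rho(x,y)})$, to the weighting and the indicator of these points. This gives $\mathbf{Mag}(sX)\ge(k+1)/(1+ke^{-\lambda})$, so
$$\mathbf{Mag}(sX)-1\ge k\big(1-(k+1)e^{-\lambda}\big)\ge(1-\varepsilon)\sum_e\mathbf 1\{s|e|\ge\lambda\}.$$
Integration against $\alpha s^{-1-\alpha}ds$ gives the lower bound.

The regular simplex with unit edges has $\boldsymbol E_\alpha=N-1$ and magnitude $N/(1+(N-1)e^{-s})$. Hence
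$$\frac{\boldsymbol M_\alpha}{\boldsymbol E_\alpha}=\alpha\int_0^\infty\frac{1-e^{-s}}{1+(N-1)e^{-s}}\,\frac{ds}{s^{1+\alpha}}\le2N^{-\varepsilon}\,\Gamma(1-\alpha)+\big((1-\varepsilon)\log N\big)^{-\alpha},$$
where we split the integral at $s=(1-\varepsilon)\log N$. Letting $N\to\infty$ and then $\varepsilon\to0$, in this estimate and in the lower bound, gives the stated asymptotics. $\square$

*Proof of Corollary 4.1.* If $\alpha<1$ and $\boldsymbol E_\alpha\le C$ on the finite subsets of $K$, then Theorem 3.3 gives $\mathbf{Mag}(sK)\le1+Cs^\alpha$. Taking the infimum over such $\alpha$ proves one inequality. For the other, Meckes [21, Section 7] showed that the upper growth exponent of maximum diversity equals the upper box dimension for every compact metric space. Maximum diversity is at most magnitude, and the upper box dimension equals $\dim_{\mathrm{PH}}K$ by [15]. $\square$
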